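# Sharp Bounds on the Non-Uniqueness of Preprocessed Nonnegative Matrix Factorization in Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gillis proposed to make nonnegative matrix factorization (NMF) better posed by multiplying the data by an M-matrix $I-\bar\alpha B^*$, where $\bar\alpha\le 1$ is the largest step preserving the nonnegative rank. He stated that finitely many exact factorizations remain in rank three, and conjectured the same in every rank. We determine the worst case for positive data of any rank $r\geq 3$. The set of factorizations, typically of dimension $r(r-1)$ before preprocessing, has dimension at most $(r-1)(r-3)$ afterwards if $\bar\alpha<1$, and at most $(r-1)(r-2)$ if $\bar\alpha=1$. Both bounds are attained on open sets of matrices, so the conjecture fails for every $r\ge4$, even generically. In rank three, we correct the hypotheses of the finiteness theorem and strengthen its conclusion: after almost any small perturbation of $B^*$, an infinite set of factorizations is reduced to a single one.

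## 1 Introduction

Let $M$ be a nonnegative $m$-by-$n$ matrix of rank $r$. An *exact NMF* of $M$ is a pair $(U,V)\in\mathbb R_+^{m\times r}\times\mathbb R_+^{r\times n}$ with $M=UV$. One exists precisely when the nonnegative rank $\operatorname{rank}_+(M)$ equals $r$. In data analysis the columns of $U$ are read as features of the data, so it matters how far $M$ determines them. This paper measures the ambiguity that remains after the preprocessing of Gillis [4].

### 1.1 Nested Simplices and the Preprocessing

Let $\theta(M)$ consist of the nonzero columns of $M$, scaled to sum to one. The *inner polytope* is $\operatorname{conv}(\theta(M))$. The *outer polytope* is the intersection of the column space $\operatorname{col}(M)$ with the unit simplex. Up to permutation and scaling, exact NMFs correspond to simplices $\operatorname{conv}(\theta(U))$ nested between the two, and we always count them in this way.

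Given one factorization $(U,V)$, the others are the pairs $(UX,X^{-1}V)$ with $X$ in the semialgebraic set
$$\mathcal F=\{X\in GL_r \mid UX\ge0,\ X^{-1}V\ge0\}.$$
Discounting the $r$ scalings, we write $\delta(M)=\dim\mathcal F-r$. Thus $\delta(M)\le r(r-1)$, and $\delta(M)=0$ means that there are finitely many exact NMFs. We use the standard facts on dimension, stratification and choice for semialgebraic sets [2].

The preprocessing starts from an optimal solution $B^*$ of
$$\min_{B}\ \|M(I-B)\|_F^2\quad\text{such that}\quad B\ge0,\quad \operatorname{diag}(B)=0,\quad MB\le M. \tag{1.1}$$
It sets $\mathcal P^\alpha(M)=M(I-\alpha B^*)$ and $\mathcal P=\mathcal P^1$, and returns $\mathcal P^{\bar\alpha}(M)$, where
$$\bar\alpha=\max\{\alpha\in[0,1]\mid \operatorname{rank}_+(\mathcal P^\alpha(M))=r\}.$$

### 1.2 Earlier Work on Uniqueness

Conditions for the uniqueness of a given NMF go back to [3, 7]. Three lines of work are closest to ours.

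- **Preprocessing.** Assume that $\operatorname{conv}(\theta(\mathcal P(M)))$ has at least $r+1$ vertices; we call this the *vertex hypothesis*. For $r=3$, Theorem 9 of [4], which builds on [1], states that $\mathcal P^{\bar\alpha}(M)$ has at most $m+n$ exact NMFs. Conjecture 1 of [4] asserts finiteness for all $r$, and generic uniqueness is conjectured there as well.
- **Nested triangles.** Mond, Smith and van Straten [8] studied the space of nested simplices and described the critical configurations in the plane. Their analysis shows that a positive matrix on the boundary of the set of matrices of nonnegative rank three has only isolated factorizations. Kubjas, Robeva and Sturmfels [6] derived the equations of that boundary.
- **Rigidity.** Krone and Kubjas [5] developed the first-order theory in every rank. They showed that, from rank four on, boundary matrices can have non-isolated factorizations.

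We are not aware of an earlier sharp bound on the dimension of these families, or of a resolution of the conjecture.

### 1.3 Outline of the Paper

In Section 2, we prove a gap theorem: a positive matrix has either $\delta=r(r-1)$ or $\delta\le(r-1)(r-3)$. The algebraic core of the proof is in Appendix A.

In Section 3, we deduce the main result (Theorem 2): for positive $M$,
$$\delta(\mathcal P^{\bar\alpha}(M))\le\begin{cases}(r-1)(r-3)&\text{if }\bar\alpha<1,\\ (r-1)(r-2)&\text{if }\bar\alpha=1.\end{cases}$$
Two examples show that finiteness in rank three can fail when $\bar\alpha=1$ or when $M$ has zeros, so [4, Theorem 9] does not hold as stated. We then lower the count $m+n$ to one by perturbing $B^*$ (Theorem 3).

In Section 4, we show that both bounds are attained on open sets (Theorems 4 and 5), which disproves the conjecture in every rank $r\ge4$.

## 2 Non-Uniqueness and Zero Patterns

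In this section $N$ is nonnegative with $\operatorname{rank}(N)=\operatorname{rank}_+(N)=r\ge3$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

**Lemma 1.** *There are an exact NMF $(U,V)$ of $N$ and a smooth submanifold $\Sigma\ni I$ of $GL_r$, of dimension $\delta(N)+r$, on which the zero patterns of $UX$ and $X^{-1}V$ are constant.*

*Proof.* Partition $\mathcal F$ according to these zero patterns. One of the finitely many semialgebraic pieces has dimension $\dim\mathcal F$, and it contains a submanifold of that dimension. Take any point of this submanifold as the reference factorization. ∎

Let $L$ be the tangent space of $\Sigma$ at $I$, so that
$$\delta(N)=r(r-1)-\operatorname{codim}L. \tag{2.1}$$
For $D\in L$, the matrix $UD$ vanishes at the zeros of $U$, and $DV$ vanishes at the zeros of $V$.

### 2.1 Positive Matrices

**Definition 1.** A *stress* is a nonzero matrix $A\in\mathbb R_+^{r\times r}$ with zero diagonal such that $(A^2)_{st}>0$ whenever row $s$ and column $t$ of $A$ are both nonzero.

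The next lemma uses the same linearization as [5, Section 3].

**Lemma 2.** *Let $N>0$ have no exact NMF with a positive second factor. For every exact NMF $(U,V)$ of $N$ there are $\Lambda\in\mathbb R_+^{m\times r}$ and $\Gamma\in\mathbb R_+^{r\times n}$, supported on the zeros of $U$ and of $V$ respectively, such that $A=\Lambda^TU=V\Gamma^T$ is a stress.*

*Proof.* No $D$ makes $UD$ positive at the zeros of $U$ and $-DV$ positive at the zeros of $V$, since $X=I+\epsilon D$ would then give positive factors. Gordan's theorem yields $\Lambda,\Gamma\ge0$ with the required supports, not both zero, such that $\langle\Lambda,UD\rangle=\langle\Gamma,DV\rangle$ for all $D$. This says that $\Lambda^TU=V\Gamma^T$.

The supports force $\operatorname{diag}(A)=0$. Since $U$ has no zero row and $V$ no zero column, $A\neq0$. Finally, $A^2=\Lambda^TN\Gamma^T$ with $N>0$, which gives the condition on $A^2$. ∎

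**Lemma 3.** *Let $A$ be a stress, and let $L\subseteq\mathbb R^{r\times r}$ be a linear subspace such that*
$$\operatorname{diag}(AD)=\operatorname{diag}(DA)=0\quad\text{and}\quad\operatorname{tr}(AD^2)=0\qquad\text{for all }D\in L.$$
*Then $\operatorname{codim}L\ge3(r-1)$.*

The proof is in Appendix A.

**Theorem 1.** *Let $N>0$. If $N$ has an exact NMF with $V>0$, then $\delta(N)=r(r-1)$. Otherwise $\delta(N)\le(r-1)(r-3)$.*

*Proof.* In the first case $X=I+\epsilon\mathbf 1\mathbf 1^T$ makes both factors positive for small $\epsilon>0$, so $\mathcal F$ has an interior point.

In the second case, apply Lemma 2 to the factorization of Lemma 1. For $X\in\Sigma$, the matrices $AX=\Lambda^T(UX)$ and $X^{-1}A=(X^{-1}V)\Gamma^T$ have zero diagonals. Take a smooth curve $X(\epsilon)=I+\epsilon D+O(\epsilon^2)$ in $\Sigma$. At first order, $\operatorname{diag}(AD)=\operatorname{diag}(DA)=0$. Moreover,
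$$X(\epsilon)+X(\epsilon)^{-1}=2I+\epsilon^2D^2+O(\epsilon^3),$$
so $\operatorname{tr}(AD^2)=0$. Lemma 3 and (2.1) give the bound. ∎

In rank three we recover the description of critical triangles from [8] and the count from [4]. We include a proof, since we need the precise hypotheses.

**Lemma 4.** *Let $N$ be as in Lemma 2, with $r=3$. Then every column of $\Lambda$ and every row of $\Gamma$ is nonzero, and $N$ has at most $m+n$ exact NMFs.*

*Proof.* By Step 1 of Appendix A, a stress has at least three nonzero eigenvalues. Hence $A$ is invertible, which proves the first claim. It follows that $A^2>0$, so all off-diagonal entries of $A$ are positive.

Thus every vertex of a nested triangle $T$ is on the boundary of the outer polygon, and every side touches the inner polygon. The inner polygon is interior to the outer one. By drawing tangents, $T$ is therefore determined by any one of its vertices, and also by the line through any one of its sides. It suffices to show that $T$ uses one of the at most $m$ outer vertices, or has a side containing one of the at most $n$ inner edges.

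Suppose not. Then the rows of $U$ vanishing in position $s$ are positive multiples of row $s$ of $A$, and the columns of $V$ vanishing in position $s$ are positive multiples of column $s$ of $A$. Define $D_{ss}=0$ and $D_{ts}=\pm1/A_{st}$ for $t\equiv s\pm1 \pmod 3$. Then $\operatorname{diag}(AD)=\operatorname{diag}(DA)=0$ and $\operatorname{tr}(AD^2)>0$. For $X=I+\epsilon D+\epsilon^2E$,
$$\operatorname{diag}(AX)=\epsilon^2\operatorname{diag}(AE),\qquad \operatorname{diag}(X^{-1}A)=\epsilon^2\operatorname{diag}(D^2A-EA)+O(\epsilon^3).$$
The vectors $\operatorname{diag}(AE)$ and $\operatorname{diag}(EA)$ are the row and column sums of $(A_{st}E_{ts})$, which is an arbitrary 3-by-3 matrix with zero diagonal. They can be any two vectors with the same total. As $\operatorname{tr}(AD^2)>0$, we can make all six coefficients of $\epsilon^2$ positive. Then $UX>0$ and $X^{-1}V>0$ for small $\epsilon$, a contradiction. ∎

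### 2.2 Matrices with a Zero in Every Column

**Lemma 5.** *If $N$ has no zero row and every column of $N$ has a zero entry, then $\delta(N)\le(r-1)(r-2)$.*

*Proof.* Choose a row $i$ whose zero set is maximal under inclusion, then $j'$ with $N_{ij'}>0$, and then $i'$ with $N_{i'j'}=0$. By maximality there is $j$ with $N_{ij}=0<N_{i'j}$.

In the factorization of Lemma 1, let $u,u'$ be rows $i,i'$ of $U$, and let $v,v'$ be columns $j,j'$ of $V$. Pick $s,t$ with $u_sv'_s>0$ and $u'_tv_t>0$. From $uv=u'v'=0$ we get $v_s=u'_s=u_t=v'_t=0$, and so $s\ne t$.

For each $k\notin\{s,t\}$, select two positions:

- $(s,k)$ if $u_k=0$, and otherwise $(k,t)$, in which case $v_k=0$;
- $(t,k)$ if $u'_k=0$, and otherwise $(k,s)$, in which case $v'_k=0$.

Together with $(s,t)$ and $(t,s)$, these are $2(r-1)$ positions. Let $D\in L$ be supported on them. For $k\notin\{s,t\}$,
$$(uD)_k=u_sD_{sk},\quad (Dv)_k=D_{kt}v_t,\quad (u'D)_k=u'_tD_{tk},\quad (Dv')_k=D_{ks}v'_s,$$
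so $D$ vanishes at the two positions selected for $k$. Then $(uD)_t=(u'D)_s=0$ gives $D_{st}=D_{ts}=0$. Hence $D=0$, so $\operatorname{codim}L\ge2(r-1)$, and (2.1) applies. ∎

## 3 The Preprocessing in Arbitrary Rank

We call $M$ *admissible* if $M>0$, no two of its columns are proportional, and $\operatorname{rank}(M)=\operatorname{rank}_+(M)=r\ge3$.

### 3.1 General Properties

We use two results of [4, Theorems 5 and 6]. The matrix $MB^*$ does not depend on the optimal solution chosen. If no column of $M$ is a multiple of another, then $B^*$ has spectral radius less than one. Hence $(I-\alpha B^*)^{-1}\ge0$ and $\mathcal P^\alpha(M)$ has rank $r$ for $0\le\alpha\le1$. Recall also that the matrices of nonnegative rank at most $r$ form a closed set.

**Lemma 6.** *On positive matrices with $n\ge2$ pairwise non-proportional columns:*

1. *every column of $\mathcal P(M)$ has a zero entry, so every column of $B^*$ is nonzero;*
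2. *$\operatorname{rank}_+(\mathcal P^\alpha(M))$ is nondecreasing in $\alpha$;*
3. *$\mathcal P$ is continuous.*

*Proof.* The first two facts are from [4]. A positive column of $\mathcal P(M)$ could be shortened by subtracting a little more of another column of $M$. For $\alpha\le\beta$,
$$\mathcal P^\alpha(M)=\mathcal P^\beta(M)\big(I+(\beta-\alpha)(I-\beta B^*)^{-1}B^*\big),$$
and the last factor is nonnegative.

For the third, let $M_k\to M>0$. The optimal solutions $B_k^*$ are bounded, and their limit points are feasible for $M$. If $B$ is feasible for $M$ and $0\le t<1$, then $tB$ is feasible for $M_k$ when $k$ is large. So the limit points are optimal. ∎

### 3.2 The Dimension of the Set of Solutions

**Theorem 2.** *Let $M$ be admissible and let $N=\mathcal P^{\bar\alpha}(M)$.*

*(a) If $\bar\alpha<1$, then $\delta(N)\le(r-1)(r-3)$. If moreover $r=3$, then $N$ has at most $m+n$ exact NMFs.*

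*(b) If $\bar\alpha=1$, then $\delta(N)\le(r-1)(r-2)$.*

*Proof.* (a) We have $N\ge(1-\bar\alpha)M>0$. Suppose that $N$ has an exact NMF with $V>0$, and let $U^\dagger$ be a left inverse of $U$. Then
$$\mathcal P^{\bar\alpha+\epsilon}(M)=U(V-\epsilon U^\dagger MB^*)$$
is an exact NMF for small $\epsilon>0$, contradicting the definition of $\bar\alpha$. So Theorem 1 and Lemma 4 apply.

(b) Since $I-B^*$ is invertible, $N$ has no zero row. Apply Lemmas 5 and 6. ∎

The condition $\bar\alpha<1$ implies the vertex hypothesis, because an inner polytope with $r$ vertices is itself a nested simplex. The vertex hypothesis alone does not give finiteness in rank three, and positivity cannot be dropped either.

**Example 1 (Positive data with $\bar\alpha=1$).** Let $v_1,\dots,v_4$ be the columns of
$$M=\begin{pmatrix}5&2&1&3\\1&1&1&1\\3&5&4&2\end{pmatrix}.$$
The columns $p_j$ of $\mathcal P(M)$, with certificates $\ell_j$, are
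$$\begin{aligned}
p_1&=v_1-\tfrac1{10}v_2-\tfrac9{10}v_4=\tfrac7{10}(3,0,1), &\ell_1&=(3,-11,1),\\
p_2&=v_2-\tfrac3{17}v_1-\tfrac{14}{17}v_3=\tfrac5{17}(1,0,4), &\ell_2&=(1,-17,4),\\
p_3&=v_3-\tfrac12v_2=\tfrac12(0,1,3), &\ell_3&=(-8,1,3),\\
p_4&=v_4-\tfrac{10}{17}v_1-\tfrac1{17}v_3=\tfrac6{17}(0,1,0), &\ell_4&=(-1,17,-4).
\end{aligned}$$
Indeed, $\ell_j^Tv_k\le0$ for $k\ne j$, with equality for the columns subtracted, and $\ell_j^+=\max(\ell_j,0)$ is proportional to $p_j$. Any feasible $j$th column $p$ therefore satisfies
$$\langle\ell_j^+,p\rangle\ge\ell_j^Tp\ge\ell_j^Tv_j=\langle\ell_j^+,p_j\rangle,$$
and Cauchy–Schwarz gives $\|p\|_2\ge\|p_j\|_2$.

The four normalized points $p_j$ are all vertices of their convex hull. Yet they lie in the cone generated by $(1,0,t)$, $(0,1,0)$ and $(0,0,1)$ for every $t\in[0,\frac13]$. The proof in [4] overlooks that the four inner vertices may occupy only two sides of the outer triangle.

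**Example 2 (Data with zeros and $\bar\alpha<1$).** Let
$$M=\begin{pmatrix}1&1&1&4\\1&1&3&2\\2&0&2&3\\0&2&2&3\end{pmatrix}.$$
Represent the ray through $(1+x,1-x,1+y,1-y)$ by $(x,y)$. The outer polygon is $[-1,1]^2$, and the columns are $(0,1)$, $(0,-1)$, $(-\frac12,0)$ and $(\frac13,0)$.

The zeros prevent any change to the first two columns. A feasible third column $p$ satisfies $p_2-p_1\ge2$ and $p_1+p_2=p_3+p_4$. The optimum is thus $(0,2,1,1)$, obtained by subtracting half of each of the first two columns. Similarly, the fourth column becomes $(2,0,1,1)$. These are the points $(-1,0)$ and $(1,0)$, so the vertex hypothesis holds.

A nested triangle must have one of $(0,\pm1)$ as a vertex, with the opposite side on the opposite edge of the square. It contains no point $(x,0)$ with $x<-\frac12$. Hence $\bar\alpha=0$. However, the triangle with vertices $(0,1)$, $(-1,-1)$ and $(t,-1)$ is nested for every $t\in[\frac23,1]$.

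### 3.3 Uniqueness in Rank Three

The count $m+n$ is attained by the nested squares of [4, Example 2], whose symmetry leaves eight solutions. An arbitrarily small random change of direction removes all such ties, with no genericity assumption on $M$.

**Theorem 3.** *Let $M$ be admissible of rank three, with infinitely many exact NMFs, and suppose that $\bar\alpha<\alpha_0<1$. For a nonnegative matrix $B$ with zero diagonal, sufficiently close to $B^*$, let $\alpha(B)$ be the largest $\alpha\in[0,\alpha_0]$ with $\operatorname{rank}_+(M(I-\alpha B))=3$, and let $Q=I-\alpha(B)B$. Then $Q^{-1}\ge0$ and $MQ>0$. For all such $B$ outside a semialgebraic set of measure zero, $MQ$ has a unique exact NMF.*

*Proof.* For $B$ near $B^*$, the spectral radius of $\alpha_0B$ is less than one, and $M(I-\alpha_0B)$ is positive with nonnegative rank greater than three. Thus $Q^{-1}\ge0$, $MQ>0$ and $\alpha(B)<\alpha_0$. By Theorem 1, $M$ has an exact NMF with $V>0$. The argument of Theorem 2(a) then shows that $\alpha(B)>0$, and also that $MQ$ has no exact NMF with $V>0$.

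Let $\mathcal X$ be the space of $m$-by-$n$ matrices with columns in $\operatorname{col}(M)$. Let $Z\subset\mathcal X$ be the semialgebraic set of positive rank-three matrices that have at least two nested triangles but no exact NMF with $V>0$. We claim that $Z$ has codimension at least two.

By semialgebraic choice and stratification, $Z$ is a finite union of manifolds, each carrying two smooth families of exact NMFs with constant zero patterns and distinct triangles. Consider one such family $N=UV$, and take $\Lambda,\Gamma$ from Lemma 2 at a given point. Differentiate along a tangent vector $\dot N$. As the column space is fixed, $\dot U=UD$ for some $D$, and $U^\dagger\dot N=DV+\dot V$. The constant zero patterns give
$$\psi(\dot N):=\langle\Gamma,U^\dagger\dot N\rangle=\langle\Lambda,\dot U\rangle+\langle\Gamma,\dot V\rangle=0.$$

By Lemma 4, every column of $U$ has a zero. Since $N>0$, no column of $V$ has two zeros. So the restriction of the linear form $\psi$ on $\mathcal X$ to a single column is either zero or an equation of a side of the triangle. All three sides occur, because no row of $\Gamma$ vanishes. Distinct triangles therefore give non-proportional nonzero forms. Both vanish on the tangent space, which proves the claim.

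Next, any $n-1$ columns of $M$ span $\operatorname{col}(M)$. Otherwise they would lie in the cone of two of them, $\mathcal P(M)$ would have at most three nonzero columns, and $\bar\alpha$ would equal one. Hence the affine map $\pi(B')=M(I-B')$ sends the real matrices with zero diagonal onto $\mathcal X$. It follows that $\pi^{-1}(Z)$ has codimension at least two, and the set of its positive multiples has codimension at least one. For $B$ outside this set, $MQ=\pi(\alpha(B)B)\notin Z$, so $MQ$ has exactly one nested triangle. ∎

## 4 Sharpness of the Bounds

Throughout this section, "open" refers to the manifold of $m$-by-$n$ matrices of rank $r$.

### 4.1 The Case $\bar\alpha<1$

We lock three facets of the nested simplex and leave the others free. Partially rigid factorizations appear in [5], as does the use of extra positive rows and columns to exclude distant solutions. Here we also need the exact dimension, stability under perturbation, and control of the preprocessing.

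**Theorem 4.** *Let $r\ge4$, $m\ge r+3$ and $n\ge r+4$. There is a nonempty open set of admissible matrices $M$ with $0<\bar\alpha<1$ and $\delta(\mathcal P^{\bar\alpha}(M))=(r-1)(r-3)$. Each of them is a counterexample to [4, Conjecture 1].*

*Proof.* **The core.** With $\mathbf 0,\mathbf 1\in\mathbb R^{r-3}$, let
$$U_0=\begin{pmatrix}0&1&1&\mathbf 0^T\\1&0&1&\mathbf 0^T\\1&1&0&\mathbf 0^T\end{pmatrix},\qquad V_0=\begin{pmatrix}0&1&3&1\\1&0&1&3\\1&1&0&0\\ \mathbf 1&\mathbf 1&2\cdot\mathbf 1&2\cdot\mathbf 1\end{pmatrix}.$$
Call the $3r-2$ zero positions of $U_0$ and $V_0$ *marked*. For an $r$-by-$r$ matrix $D$ with zero diagonal, let $\ell(D)$ list the entries of $U_0D$ and $-DV_0$ at the marked positions. This vector depends only on the matrix $D'$ formed by the first three rows of $D$.

Put weights $\Lambda_{ss}=1$ and $\Lambda_{sk}=\frac12$ for $s\le3<k$, together with $\Gamma_{11}=\Gamma_{22}=1$ and $\Gamma_{33}=\Gamma_{34}=\frac14$, and zero elsewhere. Then $\Lambda^TU_0=V_0\Gamma^T$. So the entries of $\ell(D)$ satisfy a linear relation in which every coefficient is positive.

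Moreover, $\ell(D)=0$ implies $D'=0$. The marked positions in the last $r-3$ columns of $U_0$ give $D_{sk}=0$ for $s\le3<k$. The last two columns of $V_0$ give $D_{31}=D_{32}=0$. The diagonal of $U_0$ then gives $D_{21}=D_{12}=0$, and the first two columns of $V_0$ give $D_{13}=D_{23}=0$. Consequently:

- (i) there is $\kappa>0$ such that $\ell(D)$ always has an entry at most $-\kappa\|D'\|$;
- (ii) deleting any one entry of $\ell$ gives an invertible linear map of $D'\in\mathbb R^{3r-3}$.

**Models.** Fix a small $\epsilon>0$. A *model* is a pair $(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$ with these properties:

- the first three rows of $U$ are at distance less than $\epsilon$ from $U_0$, and likewise the first four columns of $V$ from $V_0$;
- the next $r$ rows of $U$ and the next $r$ columns of $V$ form matrices $E$ and $E'$ at distance less than $\epsilon$ from $I$;
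- all unmarked entries are positive, and all marked entries vanish except possibly $\eta=V_{11}$, which may have either sign.

Let $\Omega$ be the set of products $UV$ of models, and let $\Omega_+$ be the set of products of models with $\eta>0$. Both sets are open. Indeed, a nearby rank-$r$ matrix has a nearby real factorization. By (ii) and the implicit function theorem, a small change of basis $I+D$, with $D$ supported on the first three rows, restores the $3r-3$ required zeros.

If $\eta\ge0$, then $I+D\in\mathcal F$ for every small $D$ with zero diagonal and $D'=0$, because the marked entries do not change. Hence
$$\eta\ge0\quad\Longrightarrow\quad\delta(UV)\ge(r-1)(r-3). \tag{4.1}$$

Now let $\eta\le0$, and let $(UX,X^{-1}V)$ be an exact NMF of $UV$. Then $(EX,X^{-1}E')$ is an exact NMF of $EE'$, which tends to $I$ as $\epsilon\to0$. If the columns of $EX$ are scaled to sum to one, both factors are bounded. Every limit is an exact NMF of $I$, and so consists of permutation matrices. Thus, after permutation and scaling, $X=I+D$ with $\operatorname{diag}(D)=0$ and $\|D\|=o(1)$, uniformly as $\epsilon\to0$.

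Since $X^{-1}=I-DX^{-1}$, the marked entries of $(UX,X^{-1}V)$ differ from those of $(U,V)$ by $\ell(D)+o(1)\|D'\|$. For small $\epsilon$, (i) forces $D'=0$, and then $\eta=0$. We have proved:

- (iii) if $\eta<0$, then $UV$ has no exact NMF;
- (iv) if $\eta=0$, the second factor of every exact NMF of $UV$ contains a positive multiple of the first row of $V$.

**The preprocessing.** Let $N_0>0$ be the product of a model with $\eta=0$ and pairwise non-proportional columns. We claim that $\operatorname{rank}_+(\mathcal P^\alpha(N_0))>r$ for every $\alpha>0$.

Otherwise, let $(U',V')$ be an exact NMF of $\mathcal P^\alpha(N_0)$. Then $(U',V'(I-\alpha B^*)^{-1})$ is one of $N_0$. By (iv), some row of $V'$ equals $v(I-\alpha B^*)$, where $v_1=0$ and $v_k>0$ for $k>1$. Its first entry is $-\alpha\sum_kv_kB^*_{k1}$, which is negative by Lemma 6. This proves the claim.

Since $\|\mathcal P^\alpha(M)-M\|_F\le\alpha\|M\|_F$, there are $\alpha_0\in(0,1)$ and an open neighborhood $O$ of $N_0$ such that $\mathcal P^\alpha(M)\in\Omega$ for all $M\in O$ and $\alpha\le\alpha_0$. By continuity of $\mathcal P$, we may shrink $O$ so that $\operatorname{rank}_+(\mathcal P^{\alpha_0}(M))>r$ on $O$, and so that $O\cap\Omega_+$ consists of admissible matrices.

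The set $O\cap\Omega_+$ is open and nonempty, and $0<\bar\alpha<\alpha_0$ on it. By (iii), $\mathcal P^{\bar\alpha}(M)$ is the product of a model with $\eta\ge0$. Now (4.1) and Theorem 2 give the equality. ∎

### 4.2 The Case $\bar\alpha=1$

Here the obstruction does not depend on the objective in (1.1). Recall that every nonsingular M-matrix has the form $(I-B)\Delta$, with $B\ge0$, $\operatorname{diag}(B)=0$ and $\Delta$ a positive diagonal matrix.

**Theorem 5.** *Let $m=r\ge3$ and $n\ge r+1$. There is a nonempty open set of admissible matrices $M$ such that $\delta(MQ)\ge(r-1)(r-2)$ for every nonsingular M-matrix $Q$ with $MQ\ge0$. On this set, $\bar\alpha=1$ and $\delta(\mathcal P(M))=(r-1)(r-2)$. For $r\ge5$, the vertex hypothesis holds as well.*

*Proof.* Let $N$ have rows $e_1^T$, $e_n^T$ and $(j^k)_{j=1}^n$ for $k=0,\dots,r-3$. Let $B_0$ have entries $\frac12$ on its sub- and superdiagonal and zeros elsewhere. Put $M_0=N(I-B_0)^{-1}>0$. Its first two rows are positive multiples of $(n+1-j)_j$ and $(j)_j$, and it has rank $r$. So $M_0$ is admissible.

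We claim that $M_0(I-B)\ge N$ for every $B$ feasible in (1.1). Let $f$ be row $i$ of $M_0$, extended by $f(0)=f(n+1)=0$. Then
$$f(j)-\tfrac12\big(f(j-1)+f(j+1)\big)=N_{ij}\ge0,$$
so $f$ is concave. Fix $j$, and let $h$ be the affine function agreeing with $f$ at $j\pm1$. Concavity gives $h(k)\ge f(k)$ for all $k\ne j$. In particular $h(0),h(n+1)\ge0$, so on $\{1,\dots,n\}$ the function $h$ is a nonnegative combination of the first two rows of $M_0$. Feasibility yields
$$\sum_kf(k)B_{kj}\le\sum_kh(k)B_{kj}\le h(j)=f(j)-N_{ij},$$
as claimed. In particular, $\mathcal P(M_0)=N$.

By compactness, rows $3,\dots,r$ of $M(I-B)$ are positive for all $M$ near $M_0$ and all $B$ feasible for $M$. The same then holds for $MQ$. So $(I+D,(I+D)^{-1}MQ)$ is an exact NMF for every small $D\ge0$ with zero diagonal supported on those rows. This gives $\delta(MQ)\ge(r-1)(r-2)$. Since $m=r$, we have $\bar\alpha=1$, and Theorem 2 gives equality for $\mathcal P(M)$.

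For $r\ge5$, the rows $1$, $j$ and $j^2$ show that no column of $N$ is in the cone of the others. By continuity of $\mathcal P$, this persists near $M_0$. ∎

## 5 Conclusion and Further Research

For positive data, the preprocessing leaves a set of solutions whose codimension among all simplices is at least $3(r-1)$ when $\bar\alpha<1$, and at least $2(r-1)$ when $\bar\alpha=1$. Neither number can be improved, even for generic data. Rank three is special because $3(r-1)=r(r-1)$ there.

Three questions are not settled here:

- Theorem 3 perturbs $B^*$. We have not proved uniqueness for the unperturbed $B^*$ and generic rank-three data with $\bar\alpha<1$.
- We do not know whether the bound $(r-1)(r-2)$ is attained under the vertex hypothesis when $r=3$ or $r=4$.
- Example 2 shows that data with zeros need a different bound, whose sharp value remains open.

## Appendix A. Proof of Lemma 3

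Let $c=\operatorname{codim}L$, and suppose that $c\le3r-4$. The quadratic form $q(D)=\operatorname{tr}(AD^2)$ vanishes on $L$. Its bilinear form is $\frac12\operatorname{tr}((AD+DA)E)$, and its radical is $R=\{D\mid AD+DA=0\}$. We first use the inertia of $q$ to reduce to four cases, and then exclude each of them.

**Step 1: The spectrum of a stress.** Let $C$ be the set of indices whose row and column in $A$ are both nonzero. If $A_{sk}A_{kt}>0$, then $k\in C$. Hence $C\ne\emptyset$, and the principal submatrix $A_C$ satisfies $A_C^2>0$.

Deleting an index with a zero row or column preserves the nonzero eigenvalues. By the Perron–Frobenius theorem, $A$ has a simple eigenvalue $\rho>0$, and all other eigenvalues have smaller modulus. Also $\operatorname{tr}A^3=\operatorname{tr}A_C^3>0$.

Let $p$, $b$ and $z$ count the eigenvalues with positive, negative and zero real part. Call $(\lambda,-\lambda)$ an *opposite pair* if both are eigenvalues and $\operatorname{Re}\lambda>0$. With $m(\cdot)$ denoting algebraic multiplicity, the number of such pairs is
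$$o=\sum_{\operatorname{Re}\lambda>0}m(\lambda)m(-\lambda).$$
The eigenvalue $\rho$ is in none of them. After any disjoint opposite pairs are removed, the remaining eigenvalues include $\rho$ and sum to zero, so at least two of them have negative real part. Thus $\sum_{\operatorname{Re}\lambda>0}\min(m(\lambda),m(-\lambda))\le b-2$, and
$$b\ge2,\qquad o\le(p-1)b,\qquad o\le(b-2)\max(p-1,b). \tag{A.1}$$

**Step 2: The inertia of $q$.** In a suitable real basis, $A=\operatorname{diag}(A_+,A_-,A_0)$, with blocks of sizes $p,b,z$ corresponding to the three kinds of eigenvalues. In block notation,
$$q(D)=\sum_i\operatorname{tr}(A_iD_{ii}^2)+\sum_{i<j}\operatorname{tr}\big((A_iD_{ij}+D_{ij}A_j)D_{ji}\big).$$
The eigenvalues of the Sylvester map $Y\mapsto A_iY+YA_j$ are the sums of an eigenvalue of $A_i$ and one of $A_j$.

Move $A_+$ to $I$ and $A_-$ to $-I$ along segments. The first two diagonal terms stay nondegenerate, so their negative indices are $\binom p2$ and $\binom{b+1}2$. Let $\nu_0$ be the negative index of the third.

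The negative index of each cross term is the rank of its Sylvester map. These ranks are $pz$, $bz$ and, for the pair $(A_+,A_-)$, a number $b+\tau$ with
$$\tau\ge(p-1)b-o\ge0.$$

Let $\gamma$ be the codimension of $L\cap R$ in $R$. The direct sum of a negative definite subspace and a complement of $L\cap R$ in $R$ meets $L$ trivially. Adding the dimensions and using $r=p+b+z$, we obtain
$$0>c-3(r-1)\ge\frac{(p-1)(p-6)}2+\frac{b(b-3)}2+\tau+(p+b-3)z+\nu_0+\gamma. \tag{A.2}$$
The first term equals $0,-2,-3,-3,-2$ for $p=1,\dots,5$, and is nonnegative afterwards. So $b\le4$. We now use (A.1).

- If $b=4$, then $p\in\{3,4\}$ and $\tau=z=\gamma=0$. Since $o\le8$, we must have $p=3$ and $o=8$.
- If $b=3$, then $p\ge3$ would give $\tau\ge3$. So $p=2$, $z=0$ and $\tau+\gamma\le1$, whence $o\ge2$.
- If $b=2$, then $o=0$ and $\tau=2(p-1)$. The first three terms of (A.2) add up to $\frac12(p-1)(p-2)-1$. So either $p=1$ and $\nu_0=0$, or $p=2$ and $z=0$.

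From here on, entries and diagonals refer to the original basis.

**Step 3: The cases $b=3$ and $b=4$.** Here $r=5$ and $r=7$, respectively, and $A$ is invertible, so $A^2>0$. The spectrum is closed under conjugation. Hence there is a real eigenvalue $\mu\in(0,\rho)$ such that $-\mu$ has multiplicity $\beta$, where $\beta=o$ if $r=5$ and $\beta=4$ if $r=7$.

Let $Ax=\mu x$ with $x\ne0$ real. The vector $x$ is orthogonal to the positive left Perron vector, so it has entries of both signs. Since $\mu x_s=\sum_{t\ne s}A_{st}x_t$, it has at least two entries of each sign.

Let $Y$ be the left eigenspace of $-\mu$. For $y\in Y$ we have $xy^T\in R$. If also $xy^T\in L$, then $\operatorname{diag}(Axy^T)=0$, so $y$ is supported on the at most $r-4$ zeros of $x$. No coordinate vector lies in $Y$, because $\operatorname{diag}(A)=0$. These $y$ therefore form a space of dimension at most $r-5$, and
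$$\gamma\ge\dim Y-(r-5).$$

Next, let $y$ range over the left generalized eigenspace of $-\mu$. The matrices $xy^T$ lie in the generalized kernel of the Sylvester map of $(A_+,A_-)$, and this map has rank $\beta-\dim Y$ on them. Hence $\tau\ge(p-1)b-o+\beta-\dim Y$. Adding the two inequalities gives $\tau+\gamma\ge3$ for $r=5$ and $\tau+\gamma\ge2$ for $r=7$. Both contradict Step 2.

**Step 4: An auxiliary form for $b=2$.** If $p=1$, then $A_0=0$. Otherwise $A_0$, being traceless, is not scalar. There would be $x,y$ with $y^Tx=1$ and $y^TA_0x=-1$, and $xy^T$ would show that $\nu_0>0$. So $A$ has rank three and $q$ has rank $6r-9$. If $p=2$, then $r=4$ and $q$ has rank $16$.

In both cases the Cayley–Hamilton theorem gives
$$A^4=\sigma_2A^2+\sigma_3A-\sigma_4I,\qquad \sigma_2=\tfrac12\operatorname{tr}A^2,\quad\sigma_3=\tfrac13\operatorname{tr}A^3>0,$$
where $\sigma_4=0$ if $p=1$ and $\sigma_4=\det A$ if $p=2$. For a diagonal matrix $\Delta$, put
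$$D_\Delta=A^3\Delta-A^2\Delta A+A\Delta A^2-\Delta A^3-\sigma_2(A\Delta-\Delta A).$$
Telescoping gives $AD_\Delta+D_\Delta A=\sigma_3(A\Delta-\Delta A)$. By the two diagonal conditions on $L$, the matrix $D_\Delta$ lies in the $q$-orthogonal space $L^\perp$.

Write $[i,j]=\operatorname{tr}(\Delta A^i\Delta A^j)$. Expanding, and using $\operatorname{diag}(A)=0$, we find $\operatorname{tr}(A\Delta D_\Delta)=-\operatorname{tr}(\Delta AD_\Delta)=\varphi(\Delta)$, where
$$\varphi(\Delta)=2[1,3]-[2,2]-\sigma_2[1,1]+\sigma_4\operatorname{tr}\Delta^2. \tag{A.3}$$
Thus $q(D_\Delta)=\sigma_3\varphi(\Delta)$. Since $D_I=0$, we have $\varphi(I)=0$.

Modulo $R$, the image $\bar L$ of $L$ has dimension at least $\operatorname{rank}q-c$, and it is the radical of the restriction of $q$ to $\bar L^\perp$. Therefore
$$\operatorname{rank}\varphi\le\operatorname{rank}(q|_{L^\perp})=\operatorname{rank}q-2\dim\bar L\le2c-\operatorname{rank}q.$$
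So $\varphi$ has rank at most one if $p=1$, and $\varphi=0$ if $p=2$. Put $d_s=(A^2)_{ss}$, which is positive exactly for $s\in C$.

**Step 5: The case $b=2$, $p=1$.** The matrix $W=(I+\epsilon\Delta)A$ is traceless of rank at most three, so $2\operatorname{tr}W^4=(\operatorname{tr}W^2)^2$. Comparing coefficients of $\epsilon^2$ gives
$$2[1,3]+[2,2]=\sigma_2[1,1]+(\operatorname{tr}\Delta A^2)^2.$$
By (A.3), the symmetric matrix of $\varphi$ has entries
$$\Phi_{st}=d_sd_t-2(A^2)_{st}(A^2)_{ts}.$$
In particular $\Phi_{ss}=-d_s^2$, so rank at most one implies $\Phi_{st}=\pm d_sd_t$. For $s,t\in C$, the stress condition excludes the plus sign. Hence $\Phi=-dd^T$ and $\varphi(I)=-(\sum_sd_s)^2<0$, a contradiction.

**Step 6: The case $b=2$, $p=2$.** Taking $\Delta=e_se_s^T$ in (A.3) gives $d_s^2=\det A$ for $s=1,\dots,4$. Let $w_{st}=A_{st}A_{ts}$, so that $d_s=\sum_tw_{st}$. Equality of the four numbers $d_s$ gives $w_{12}=w_{34}$, $w_{13}=w_{24}$ and $w_{14}=w_{23}$. Expanding the determinant,
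$$(w_{12}+w_{13}+w_{14})^2=\det A=w_{12}^2+w_{13}^2+w_{14}^2-\omega,$$
where $\omega\ge0$ is the sum of the products of entries of $A$ along directed 4-cycles. So $\omega=0$ and, after relabeling, $w_{13}=w_{14}=0$.

Since $A$ is invertible, $A^2>0$. There are therefore $k,l\in\{3,4\}$ with $A_{1k}A_{k2}>0$ and $A_{2l}A_{l1}>0$. As $w_{1k}=0$, we have $k\ne l$. The cycle $1\to k\to2\to l\to1$ then gives $\omega>0$, a contradiction.

All cases are excluded, so $c\ge3(r-1)$. ∎
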